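\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Oaff}{\Omega^{\mathrm{aff}}}
\newcommand{\Osd}{\Omega^{\mathrm{sd}}}

\title{Instance-Optimal Cut Generation for\\
Mixed Integer Bilevel Linear Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Branch-and-cut methods for mixed integer bilevel linear optimization problems
(MIBLPs) derive their cuts from certificates of infeasibility, each obtained by
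solving a mixed integer linear optimization problem (MILP). A point usually has
many certificates, and the choice among them has so far been heuristic. We give
a randomized selection rule that is optimal on every instance up to a
polynomial factor. Suppose that some branch-and-cut proof based on the standard
classes of inequalities establishes a lower bound using $N$ certificates, with
arbitrary branching and any number of nodes and MILP cuts. Then a cutting-plane
method using our rule reaches that bound after an expected number of MILP
solves that is at most $N$ times a polynomial in the input size. For
intersection cuts on problems with $n$ binary variables, the factor is
$O(n^2)$.

Three results complement this guarantee. Every rule that chooses an improving
solution or direction from the current integer point alone can be exponentially
far from optimal. Our factor is best possible, up to a logarithmic term, among
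rules that do not inspect the first-level data. Finally, the method works with
a new family of bilevel-free sets, and it solves in polynomially many
iterations some instances on which all the standard classes together need
exponentially many certificates.
\end{abstract}

\section{Introduction}

In a \emph{mixed integer bilevel linear optimization problem} (MIBLP), a leader
optimizes a linear function subject to the condition that some of the variables
solve a follower's \emph{mixed integer linear optimization problem} (MILP).
General solution methods descend from the branch-and-bound algorithm of
\citet{MB90} and the branch-and-cut algorithm of \citet{DR09}. They drop the
follower's optimality condition and restore it gradually. When the relaxation
produces a point at which the follower could do better, an auxiliary MILP
supplies a \emph{certificate} of this fact, which is then turned into a cut
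\citep{FLMS17,FLMS18,TRD20} or a branching disjunction \citep{XW14,WX17}.

\citet{TR25} classify the resulting inequalities and study them in the solver
\texttt{MibS}. Three of their findings motivate this paper. First, certificates
can account for nearly all of the work: with improving direction cuts and
fractional branching, cut generation takes on average 51 of 52 seconds. Second,
the strength of a cut depends on which certificate is chosen, and the best
class changes from one family of instances to another. Third, these effects are
hard to separate from those of branching. They leave open how cut generation
should be controlled and how stronger inequalities can be generated.
\citet{BR25} reduce the effort by using a single subproblem both to check
feasibility and to generate cuts. As far as we know, no rule for choosing
certificates has been shown to be competitive with the best possible choice.

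We give such a rule. The benchmark is a branch-and-cut proof that may be
designed with full knowledge of the instance. It may mix all the classes in
Sections~4.1--4.4 of \citet{TR25}, and it pays only for its certificates.
Our main result, Theorem~\ref{thm:main}, is that a cutting-plane method solving
two MILPs per iteration matches the cost of every such proof, on every instance
and for every target bound, up to a factor polynomial in the input size. The
rule remembers some of the points it has seen and favors certificates that also
apply to those points, although they have already been cut off. We show that
rules without memory are exponentially worse. The guarantee concerns the number
of MILPs solved, not running time. The subproblems grow linearly with the
number of iterations.

The main idea is to view cut generation as online set cover, in which
infeasible points are the elements and certificates are the sets. The doubling
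of weights that we use comes from \citet{C95} and \citet{AAABN09}, and a link
between constraint generation and online covering was noted by \citet{CKMV11}.
The algorithm of \citet{AAABN09} keeps an explicit weight for each set, whereas
we have exponentially many sets. Sampling from such a family with an
$\mathsf{NP}$ oracle goes back to \citet{JVV86} and was applied to learning by
\citet{BCGKT96}. The closest result is due to \citet{JM25}. They simulate the
offline greedy cover with an $\mathsf{NP}$ oracle to synthesize Boolean
functions in time polynomial in the size of a smallest set of witnesses. Their
method samples from the set to be covered. Here that set depends on the unknown
optimal value, and the points are dictated by the relaxation. Our rule accepts
adaptively chosen points, uses one oracle call per certificate, and needs a
number of calls that is linear in the size of a smallest fractional cover.

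Section~\ref{sec:miblp} fixes notation. Section~\ref{sec:theory} introduces
\emph{affine responses}, a family of certificates that subsumes the standard
classes, and relates branch-and-cut proofs to covers. Section~\ref{sec:rule}
presents the rule and proves the main result. Section~\ref{sec:compare}
contains the lower bounds and separations.

\section{Mixed Integer Bilevel Optimization}\label{sec:miblp}

\subsection{Formulation}

We use the notation of \citet{TR25}. The leader controls
$x\in X=\Z_+^{r_1}\times\R_+^{n_1-r_1}$ and the follower controls
$y\in Y=\Z_+^{r_2}\times\R_+^{n_2-r_2}$. Write $z=(x,y)$ and $n=n_1+n_2$, and
let
\begin{align*}
\PP_i(x)&=\{y\in\R_+^{n_2}\mid A^ix+G^iy\ge b^i\},\qquad i=1,2,\\
\PP&=\{(x,y)\in\R^n_+\mid y\in\PP_1(x)\cap\PP_2(x)\},\qquad
\Sset=\PP\cap(X\times Y).
\end{align*}
The second-level system has $m_2$ rows. The bilevel feasible region is
\[
\F=\bigl\{(x,y)\in\Sset \bigm| d^2y\le d^2y'\text{ for all }
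y'\in\PP_2(x)\cap Y\bigr\},
\]
and the (optimistic) problem is
\begin{equation}\tag{MIBLP}
f^*=\min_{z\in\F}f(z),\qquad f(z)=cx+d^1y,
\end{equation}
with $f^*=+\infty$ if $\F=\emptyset$.

\subsection{Certificates of Infeasibility}

An \emph{improving solution} for $(x,y)$ is a vector $y^*\in\PP_2(x)\cap Y$
with $d^2y^*<d^2y$. An \emph{improving direction} for $(x,y)\in\Sset$ is a
vector $\Delta y$ such that $y+\Delta y$ is an improving solution. A point of
$\Sset$ has such certificates exactly when it is not in $\F$. For
$\theta\le f^*$, define
\[
\B(\theta)=\{z\in\Sset\mid f(z)<\theta\},\qquad
\B^*=\{z\in\Sset\setminus\F\mid f(z)\le f^*\}.
\]
Then $\B(\theta)\subseteq\B^*$. To prove the lower bound $\theta$ is to
eliminate every point of $\B(\theta)$.

\subsection{Assumptions}

\begin{assumption}\label{as:bounds}
All data are integer, and all variables have explicit bounds $0$ and $U$, where
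$U\ge1$ is an integer. The bounds on $y$ are among the rows of
$A^2x+G^2y\ge b^2$.
\end{assumption}

\begin{assumption}
The linking variables, indexed by the set $L$ of nonzero columns of $A^2$, are
integer.
\end{assumption}

Continuous variables are allowed at both levels, and the first-level
constraints may involve $y$.

\section{Certificates and Branch-and-Cut Proofs}\label{sec:theory}

\subsection{Affine Responses}

Split $y=(y_I,y_C)$, $G^2=(G_I,G_C)$ and $d^2=(d_I,d_C)$ into integer and
continuous parts. Let $r=|L|+r_2$ and $v(z)=(1,x_L,y_I)$, so that
$v(z)\in\Z^{1+r}$ for $z\in\Sset$. For $\beta\in\Z^{m_2}$, let
\[
\psi(\beta)=\min\{d_Cu\mid G_Cu\ge b^2-\beta,\ u\in\R^{n_2-r_2}\}.
\]
The feasible region of this linear optimization problem (LP) is bounded, by
Assumption~\ref{as:bounds}. If $r_2=n_2$, then $\psi(\beta)=0$ for
$\beta\ge b^2$ and $\psi(\beta)=+\infty$ otherwise.

\begin{definition}[Affine Response]
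An \emph{affine response} is a pair
$\omega=(W,\beta)\in\Z^{r_2\times(1+r)}\times\Z^{m_2}$ with
$\psi(\beta)<\infty$. It \emph{covers} the points of the open polyhedron
\[
\C(\omega)=\{z\in\R^n\mid A^2x+G_IWv(z)>\beta-\mathbf 1,\quad
d^2y>d_IWv(z)+\psi(\beta)\}.
\]
\end{definition}

\begin{proposition}\label{prop:valid}
For every affine response $\omega$, we have $\C(\omega)\cap\F=\emptyset$.
\end{proposition}

\begin{proof}
Let $z\in\Sset\cap\C(\omega)$ and let $u$ attain $\psi(\beta)$. By integrality,
$A^2x+G_IWv(z)\ge\beta$. Hence $y'=(Wv(z),u)$ satisfies $A^2x+G^2y'\ge b^2$. It
lies in $Y$ and $d^2y'<d^2y$, so it is an improving solution for $z$.
\end{proof}

Thus the closure of $\C(\omega)$ is a bilevel-free set, from which intersection
cuts can be derived in the usual way. The construction resembles the affine
decision rules of robust optimization \citep{BGGN04}, except that a response
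need not be feasible everywhere.

We regard a response as a vector in $\Z^k$, where $k=r_2(1+r)+m_2$. Let
\[
V=U+\max_i\Bigl(|b^2_i|+U\sum_j|G^2_{ij}|\Bigr),
\]
and let $\Oaff$ be the family of all affine responses with entries in $[-V,V]$.
When $r_2=n_2$, we also consider the subfamily $\Osd$ of \emph{solutions} and
\emph{directions}. Its members have $\beta=b^2$ and either
\[
Wv(z)\equiv y^*\in\{0,\dots,U\}^{n_2}\qquad\text{or}\qquad
Wv(z)\equiv y+\Delta y,\quad \Delta y\in\{-U,\dots,U\}^{n_2}.
\]
These give the two kinds of bilevel-free set used by \citet{FLMS17,FLMS18}.

A family $\Omega\subseteq\Oaff$ is \emph{complete} if it covers
$\Sset\setminus\F$. The \emph{signature} of a point $z$ is
$\Omega(z)=\{\omega\in\Omega\mid z\in\C(\omega)\}$. The \emph{fractional cover
number} of a set $\B$ is
\[
\kappa(\B)=\min\Bigl\{\sum_{\omega\in\Omega}\lambda_\omega\Bigm|
\lambda\ge0,\ \sum_{\omega\in\Omega(z)}\lambda_\omega\ge1
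\text{ for all }z\in\B\Bigr\}.
\]
It is at most the size of any subfamily covering $\B$, and it is at least $1$
if $\B\ne\emptyset$.

\subsection{Branch-and-Cut Proofs}

We allow the following \emph{bilevel operations}. The inequalities are those of
Sections~4.1--4.4 of \citet{TR25}, and each may be applied to the current
relaxation at any node.
\begin{enumerate}
\item[(a)] Given a second-level solution $y^*$, add an improving solution
intersection cut or a Benders binary cut, or branch on the disjunction stating
that $y^*$ is not improving.
\item[(b)] Given a direction $\Delta y$, add an improving direction
intersection cut, or branch on the disjunction stating that $\Delta y$ is not
improving.
\item[(c)] Given a second-level solution $y^*$ of an interdiction problem, add
a Benders interdiction cut.
\item[(d)] Given $\gamma\in\Z^L$, discard points of $\Sset$ with $x_L=\gamma$.
This includes generalized Chv\'atal, integer no-good, generalized no-good and
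hypercube cuts, as well as pruning a node whose linking variables are fixed.
\end{enumerate}
The intersection cuts in (a) and all operations in (b) rely on integrality of
the follower's slacks, and we allow them when $r_2=n_2$. We require each big-$M$
constant to make its inequality redundant on $\Sset$ whenever the big-$M$ term
is active. A constant valid only on $\F$ could itself encode the solution of a
bilevel problem.

\begin{definition}[Branch-and-Cut Proof]\label{def:proof}
A \emph{proof} of the bound $\theta\le f^*$ is a finite rooted tree of subsets
of $\PP$, with root $\PP$, in which no leaf meets $\B(\theta)$. A point of
$\B(\theta)$ is \emph{lost} at an inner node if it belongs to that node but to
none of its children. At each inner node, either no point is lost or the
children arise from a bilevel operation. The \emph{cost} of the proof is the
number of distinct certificates $y^*$, $\Delta y$ and $\gamma$ that it uses.
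\end{definition}

Branching on any disjunction valid for $\Sset$ is therefore free. So are MILP
cuts of any rank, pruning by bound, knowledge of an optimal solution, and reuse
of a certificate. In the algorithm of \citet{TR25}, each certificate is the
input or the output of an MILP subproblem, so the cost of a run is at most
twice the number of subproblems solved.

\begin{proposition}\label{prop:cover}
The families $\Oaff$ and (when $r_2=n_2$) $\Osd$ are complete. If $\theta$ has
a proof of cost $N$, then at most $2N$ members of $\Oaff$ suffice to cover
$\B(\theta)$. If $r_2=n_2$ and the proof does not use operation (c), then $N$
members of $\Osd$ suffice.
\end{proposition}

\begin{proof}
Consider a map $y'(z)=(Wv(z),u^*)$, where $W$ is integer with entries in
$[-U,U]$ and $0\le u^*\le U$. Set $\beta=\lceil b^2-G_Cu^*\rceil$. Then
$\psi(\beta)\le d_Cu^*$ and $(W,\beta)\in\Oaff$. If $y'(z)$ is an improving
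solution for $z\in\Sset$, then $A^2x+G_IWv(z)\ge\beta$ by integrality, and
$z\in\C(W,\beta)$. So one response covers all points of $\Sset$ for which the
map is improving. Constant maps give completeness.

Every point of $\B(\theta)$ is lost at some node. It remains to find, for each
operation, a map that depends only on its certificate and is improving for
every point lost.

A point of $\Sset$ removed by an intersection cut lies in the interior of the
bilevel-free set used. For the cuts in (a) and (b), integrality then shows that
$y^*$, respectively $y+\Delta y$, is an improving solution for it. The same
holds by definition for the two branching operations. A Benders binary cut can
remove a point of $\Sset$ only if its big-$M$ term vanishes. In that case
$y^*\in\PP_2(x)$ and the cut reads $d^2y\le d^2y^*$, so $y^*$ is again
improving. A direction with an entry exceeding $U$ in absolute value is
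improving for no point of $\Sset$ and can be ignored.

In (c), the follower's constraints other than bounds are $Gy\ge g$, and for
$i\in L$, setting $x_i=1$ forces the integer variable $y_i$ to zero. Let $L^+$
and $L^-$ be the sets of $i\in L$ for which column $i$ of $G$ is nonnegative
and nonpositive, respectively. The cut can be written as
\[
d^2y\le d^2y'(z)+M\sum_{i\in L\setminus L^-:\,y_i^*>0}x_i,
\qquad
y_i'(z)=\begin{cases}
y_i&\text{if }i\in L^+,\ y_i^*=0,\\
y_i^*(1-x_i)&\text{if }i\in L^-,\ y_i^*>0,\\
y_i^*&\text{otherwise.}
\end{cases}
\]
At a lost point the sum vanishes, so $y'(z)$ respects the interdiction bounds.
Also $Gy'(z)\ge Gy^*\ge g$ and $d^2y'(z)<d^2y$. Hence $y'(z)$ is improving.

In (d), all lost points lie in $\Sset\setminus\F$ and have the same
second-level problem. An optimal solution of that problem is improving for all
of them.

Each certificate accounts for one map, except that a solution used in both (a)
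and (c) accounts for two.
\end{proof}

\section{Instance-Optimal Cut Generation}\label{sec:rule}

\subsection{The Selection Rule}\label{sec:selection}

Fix a complete family $\Omega$. Let $\ell\ge1$ be an integer with
$|\Omega|\le2^\ell$, and let $\zeta\ge2$ bound the number of distinct
signatures of points of $\Sset$. A signature depends only on $v(z)$ and $d^2y$,
and for fixed $v(z)$ it grows with $d^2y$. Hence there are at most
$(U+1)^r(2^\ell+1)$ signatures, and at most $(U+1)^r$ if $r_2=n_2$. Set
\[
K=\lceil16\ln\zeta\rceil
\]
and fix a prime $q>\max\{2\cdot4^\ell,2V\}$ with $O(\ell+\log V)$ digits. With
these choices we can take
\begin{equation}\label{eq:factor}
K\ell=O\bigl((n^2+m_2)^2\log^2V\bigr)\ \text{ for }\Oaff,\qquad
K\ell=O\bigl(n\,n_2\log^2(2U)\bigr)\ \text{ for }\Osd.
\end{equation}

The rule maintains a \emph{pool} $\Pi$ of responses and a \emph{memory} $H$ of
points, both initially empty. The memory defines weights implicitly by
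\[
n_H(\omega)=|H\cap\C(\omega)|,\qquad \mu(\omega)=2^{n_H(\omega)-\ell}.
\]
For a function on $\Omega$ such as $\mu$, we write $\mu(E)$ for its sum over
$E\subseteq\Omega$. A call at a point $z\in\Sset$ proceeds as follows.
\begin{enumerate}
\item \textbf{Draw priorities.} Choose $(a_0,a)$ uniformly from
$\{0,\dots,q-1\}^{1+k}$, independently of the past. Let
$g(\omega)\in\{1,\dots,q\}$ be congruent to $a_0+a\omega$ modulo $q$, and let
$h(\omega)=g(\omega)/q$.
\item \textbf{Select a response.} If $\Omega(z)=\emptyset$, report that
$z\in\F$ and return. Otherwise, add to $\Pi$ any
\begin{equation}\label{eq:sel}\tag{SEL}
\hat\omega\in\operatorname{argmin}\{h(\omega)/\mu(\omega)\mid
\omega\in\Omega(z)\}.
\end{equation}
\item \textbf{Update the memory.} If $h(\hat\omega)>\mu(\hat\omega)$, add $z$
to $H$ with probability $1/(48K)$.
\end{enumerate}
A call is \emph{proper} if $\Omega(z)\neq\emptyset$ and no member of the
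current pool covers $z$.

The analysis has two halves. The memory gives a lower bound on the size of
every cover, and the number of calls is not much larger than the memory.

\begin{proposition}\label{prop:packing}
At all times, $n_H(\omega)\le\ell$ for every $\omega\in\Omega$. Consequently,
$|H\cap\B|\le\ell\,\kappa(\B)$ for every $\B\subseteq\Sset\setminus\F$.
\end{proposition}

\begin{proof}
If $z$ is added to $H$, then the minimum in \eqref{eq:sel} exceeds $1$. So just
before the addition, every $\omega\in\Omega(z)$ has $\mu(\omega)<h(\omega)\le1$,
that is, $n_H(\omega)\le\ell-1$. The other counts do not change. For any
fractional cover $\lambda$ of $\B$, it follows that
\[
|H\cap\B|\le\sum_{z\in H\cap\B}\ \sum_{\omega\in\Omega(z)}\lambda_\omega
\le\sum_{\omega\in\Omega}\lambda_\omega n_H(\omega)
\le\ell\sum_{\omega\in\Omega}\lambda_\omega.\qedhere
\]
\end{proof}

Next we show that a single minimization both samples a response and estimates
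the weight of a signature. Part (i) is a weighted form of an observation of
\citet{BCFM00}.

\begin{proposition}\label{prop:call}
Condition on everything that precedes Step~1 of a proper call at $z$, and let
$\Lambda=\mu(\Omega(z))$. Then
\begin{enumerate}
\item[(i)] $\Pr[\hat\omega=\omega]\ge\mu(\omega)/(8\Lambda)$ for every
$\omega\in\Omega(z)$; and
\item[(ii)] $1-\Lambda\le\Pr[h(\hat\omega)>\mu(\hat\omega)]\le2/\Lambda$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $q>2V$, distinct responses are distinct modulo $q$. The values
$g(\omega)$ are therefore uniform and pairwise independent. In particular,
$\Pr[h(\omega)\le s]\le s$ for all $s\ge0$. By
Proposition~\ref{prop:packing}, $2^{-\ell}\le\mu(\omega)\le1$ for all $\omega$.

(i) Let $p=\mu(\omega)/\Lambda$. Then $p\ge4^{-\ell}$, so $qp>2$. Given
$g(\omega)=j$, another response $\omega'\in\Omega(z)$ ties with or beats
$\omega$ in \eqref{eq:sel} with probability at most
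$j\mu(\omega')/(q\mu(\omega))$. These bounds sum to at most $j/(qp)$. So for
$j\le qp/2$, the response $\omega$ is the unique minimizer with conditional
probability at least $1/2$. There are $\lfloor qp/2\rfloor\ge qp/4$ such values
of $j$, each of probability $1/q$.

(ii) Let $J$ be the number of $\omega\in\Omega(z)$ with
$h(\omega)\le\mu(\omega)$. The event in question is $J=0$. Each $\omega$ is
counted with probability
$\lfloor q\mu(\omega)\rfloor/q\in[\mu(\omega)/2,\mu(\omega)]$, so
$\Lambda/2\le\E J\le\Lambda$. Markov's inequality gives the lower bound.
Pairwise independence gives $\operatorname{Var}J\le\E J$, and then Chebyshev's
inequality gives $\Pr[J=0]\le1/\E J\le2/\Lambda$.
\end{proof}

\begin{theorem}\label{thm:rule}
Consider any procedure that makes proper calls to the rule. It may choose each
point, and decide when to stop, on the basis of everything that happened in
earlier calls. Let $T$ be the number of calls and $H$ the final memory. Then
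\[
\E T\le24K+2+192K\,\E|H|.
\]
If all calls are at points of a fixed set $\B\subseteq\Sset\setminus\F$, then
$\E T\le220\,K\ell\,\kappa(\B)$.
\end{theorem}

\begin{proof}
After a call, the pool contains a member of that point's signature. So no
signature occurs twice, and $T\le\zeta$. Let $E_t$ be the signature in call
$t$, let $\mu_t$ be the weights before that call, and let $\mu_{T+1}$ be the
final weights. Set
\[
\Lambda_t=\mu_t(E_t),\qquad
p_t(\omega)=\begin{cases}\mu_t(\omega)/\Lambda_t&\text{if }\omega\in E_t,\\
0&\text{otherwise,}\end{cases}\qquad
\sigma_t=\sum_{\tau<t}p_\tau.
\]
Call $t$ is \emph{heavy} if $\Lambda_t>1/2$ and \emph{light} otherwise. Let
$T_{\rm h}$ and $T_{\rm l}$ be the numbers of heavy and light calls.

We first claim that, with probability at least $1-1/\zeta$,
\begin{equation}\label{eq:good}
\sigma_t(E_t)\le K\qquad\text{for all }t\le T.
\end{equation}
Fix a signature $E$. Let $M_t=\exp(\sigma_t(E)/8)$ if no member of $E$ is
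selected before call $t$, and $M_t=0$ otherwise. Keep this sequence constant
from index $T+1$ on. By Proposition~\ref{prop:call}(i), the expectation of
$M_{t+1}$, given everything before Step~1 of call $t$, is at most
\[
M_t\bigl(1-p_t(E)/8\bigr)\exp\bigl(p_t(E)/8\bigr)\le M_t.
\]
Thus $(M_t)$ is a nonnegative supermartingale with $M_1=1$. By the maximal
inequality, it exceeds $e^{K/8}$ at some time with probability at most
$e^{-K/8}\le\zeta^{-2}$. Take a union bound over the at most $\zeta$
signatures. Since call $t$ is proper, no member of $E_t$ has been selected
before it, and the claim follows.

We next show that \eqref{eq:good} implies
\begin{equation}\label{eq:heavy}
T_{\rm h}\le12K\,\mu_{T+1}(\Omega).
\end{equation}
For a heavy call $t$, let
$D_t=\{\omega\in E_t\mid\sigma_t(\omega)\le4K\mu_t(\omega)\}$. By
\eqref{eq:good}, $\mu_t(E_t\setminus D_t)\le1/4<\Lambda_t/2$. Hence
$p_t(D_t)>1/2$. Now fix $\omega$, and let $s$ be the last heavy call with
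$\omega\in D_s$, if there is one. Since $\Lambda_s>1/2$ and weights never
decrease,
\[
\sum_{t\text{ heavy}:\ \omega\in D_t}p_t(\omega)
\le\sigma_s(\omega)+p_s(\omega)
\le(4K+2)\mu_s(\omega)\le6K\mu_{T+1}(\omega).
\]
Summing over $\omega$ gives $T_{\rm h}/2\le6K\mu_{T+1}(\Omega)$, which is
\eqref{eq:heavy}.

The total weight is initially at most $1$. In call $t$, it grows by $\Lambda_t$
if the point is stored and is otherwise unchanged. By
Proposition~\ref{prop:call}(ii), the conditional expectation of this growth is
at most $\Lambda_t\cdot(2/\Lambda_t)/(48K)=1/(24K)$. Therefore
\[
\E\,\mu_{T+1}(\Omega)\le1+\frac{\E T}{24K}.
\]
Outcomes violating \eqref{eq:good} contribute at most $\zeta\cdot(1/\zeta)=1$
to $\E T_{\rm h}$. So \eqref{eq:heavy} gives
\[
\E T_{\rm h}\le12K+1+\tfrac12\E T.
\]
In a light call, the point is stored with conditional probability at least
$1/(96K)$, again by Proposition~\ref{prop:call}(ii). Hence
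$\E T_{\rm l}\le96K\,\E|H|$. Adding the last two inequalities and rearranging
proves the first statement.

The second statement is trivial if $\B=\emptyset$. Otherwise, it follows from
$|H|\le\ell\kappa(\B)$ and $\ell\kappa(\B)\ge1$.
\end{proof}

\subsection{The Selection Subproblem}

\begin{proposition}\label{prop:milp}
For $\Omega=\Oaff$ or $\Omega=\Osd$, Step~2 can be carried out by solving one
MILP whose size is polynomial in the size of the instance and of the (rational)
points in $H\cup\{z\}$.
\end{proposition}

\begin{proof}
Let $D\ge1$ be Hadamard's bound on the subdeterminants of $G_C$, rounded up. A
finite value $\psi(\beta)$ has denominator at most $D$. For a point
$z'=(x',y')\in\Sset$, let $\delta$ be the denominator of $d^2y'$ and let
$\eta(z')=1/(D\delta)$. If the difference $d^2y'-d_IWv(z')-\psi(\beta)$ is
positive, then it is at least $\eta(z')$.

Take integer variables $\omega=(W,\beta)\in[-V,V]^k$ and continuous variables
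$u$ with $G_Cu\ge b^2-\beta$. For each $z'\in H\cup\{z\}$, take a binary
variable $e_{z'}$, fix $e_z=1$, and impose
\[
e_{z'}=1\ \Longrightarrow\
A^2x'+G_IWv(z')\ge\beta\ \text{ and }\ d_IWv(z')+d_Cu\le d^2y'-\eta(z').
\]
These inequalities are linear because $z'$ is fixed. All variables in them are
bounded, so the implications have big-$M$ formulations of polynomial size. For
fixed $\omega$, they allow $e_{z'}=1$ only if $z'\in\C(\omega)$. A vector $u$
attaining $\psi(\beta)$ allows it for all such $z'$ simultaneously.

Finally, take an integer variable $w$, binary variables $\rho_0,\dots,\rho_\ell$
and continuous variables $g_0,\dots,g_\ell$, subject to
\[
\sum_j\rho_j=1,\qquad \sum_jj\rho_j\le\sum_{z'\in H}e_{z'},\qquad
0\le g_j\le q\rho_j,\qquad \sum_jg_j=a_0+a\omega-qw\ge1.
\]
Minimize $\sum_j2^{-j}g_j$. The constraints force $g_j=g(\omega)$ for the index
with $\rho_j=1$. Since $n_H(\omega)\le\ell$, the minimum for fixed
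$\omega\in\Omega(z)$ is $g(\omega)2^{-n_H(\omega)}$, a constant multiple of the
objective in \eqref{eq:sel}. The MILP is infeasible exactly when
$\Omega(z)=\emptyset$. For $\Osd$, fix $\beta=b^2$ and use one more binary
variable to choose between a solution and a direction.
\end{proof}

The same MILP thus checks feasibility, chooses the class of cut, and chooses
the certificate. One LP then gives the value $\psi(\beta)$ for the selected
response.

\subsection{Cutting-plane Method}\label{sec:method}

We place the rule in the following loop. As in the methods of \citet{ZA14} and
\citet{LS17}, each certificate is imposed exactly in an MILP relaxation.
\begin{enumerate}
\item \textbf{Solve the relaxation}
\begin{equation}\label{eq:rel}\tag{REL}
\min\{f(z)\mid z\in\Sset,\ z\notin\C(\omega)\text{ for all }\omega\in\Pi\}.
\end{equation}
If it is infeasible, stop: $\F=\emptyset$ and the bound is $+\infty$.
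\item \textbf{Call the rule} at an optimal solution $z$. If it reports
$z\in\F$, stop and return $z$. Otherwise, repeat.
\end{enumerate}
The condition $z\notin\C(\omega)$ is a disjunction of $m_2+1$ weak linear
inequalities over a bounded set, so \eqref{eq:rel} is an MILP. We take $z$ to
be a vertex of the polytope obtained by fixing the integer variables and one
term of each disjunction. Its size is then polynomial in that of the instance.

\begin{theorem}\label{thm:main}
For any complete family $\Omega$, the method terminates and solves the MIBLP
correctly, whatever the random choices. Moreover, the following hold.
\begin{enumerate}
\item[(i)] For every $\theta\le f^*$, the number $T(\theta)$ of iterations in
which the value of \eqref{eq:rel} is below $\theta$ satisfies
$\E T(\theta)\le220\,K\ell\,\kappa(\B(\theta))$.
\item[(ii)] If $\Omega=\Oaff$ and $\theta$ has a branch-and-cut proof of cost
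$N$, then
\[
\E T(\theta)=O\bigl((n^2+m_2)^2\log^2V\bigr)\cdot N.
\]
If $r_2=n_2$, $\Omega=\Osd$, and the proof does not use operation (c), then
\[
\E T(\theta)=O\bigl(n\,n_2\log^2(2U)\bigr)\cdot N.
\]
\item[(iii)] The expected total number of iterations is at most
$1+220\,K\ell\,\kappa(\B^*)$.
\end{enumerate}
For $\Oaff$ and $\Osd$, each iteration solves at most two MILPs and one LP.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:valid}, \eqref{eq:rel} is a relaxation, so its value
is at most $f^*$. By completeness, a point reported to be in $\F$ is in $\F$,
and hence optimal. Every iteration except the last makes a proper call, so
there are at most $\zeta+1$ iterations. All proper calls are at points of
$\B^*$, and Theorem~\ref{thm:rule} gives (iii).

The values of \eqref{eq:rel} are nondecreasing. Consider the procedure that
runs the method but stops, before calling the rule, as soon as the value is at
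least $\theta$. It makes $T(\theta)$ calls, all proper and all at points of
$\B(\theta)$. Theorem~\ref{thm:rule} gives (i). Part (ii) follows from (i),
Proposition~\ref{prop:cover} and \eqref{eq:factor}. The last statement follows
from Proposition~\ref{prop:milp}.
\end{proof}

\paragraph{Discussion.}
The method knows neither $\theta$ nor $N$, so the guarantee applies to the
whole trajectory of the lower bound, including runs that are interrupted. A run
also certifies how hard the instance is. By Propositions~\ref{prop:cover}
and~\ref{prop:packing}, with $\Omega=\Oaff$, every branch-and-cut proof of
$\theta$ has cost at least $|H\cap\B(\theta)|/(2\ell)$, however it branches.

If no point of $\Sset\setminus\F$ has value exactly $f^*$, then $\B^*=\B(f^*)$
and (ii) bounds the entire run, apart from its last iteration. With such ties,
finding an optimal solution can be harder than proving the optimal bound. For
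example, when $f\equiv0$, every feasible instance has a proof of cost zero,
while deciding whether $\F\ne\emptyset$ is $\Sigma_2^{\mathsf P}$-hard
\citep{J85}. So no method of this kind can have $\B(f^*)$ in place of $\B^*$ in
(iii), unless $\Sigma_2^{\mathsf P}\subseteq\mathsf{BPP}^{\mathsf{NP}}$.

\subsection{Branch and Cut and Other Families}

The rule can also be used within a single LP-based search tree. Suppose that
the LP at a node returns a vertex $z\in\Sset$ whose value is below that of the
incumbent. If a member of the pool covers $z$, it yields an intersection cut
violated by $z$ without any MILP solve. Otherwise, call the rule at $z$. This
gives either a better incumbent or a new member of the pool.

\begin{corollary}\label{cor:tree}
In such an algorithm, for any branching strategy and any MILP cuts, the
expected number of proper calls is at most
\begin{enumerate}
\item[(i)] $220K\ell\,\kappa(\B^*)$, if calls are made only at LP solutions
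that attain the current global lower bound; and
\item[(ii)] $220K\ell\,\kappa(\B(f^*))$, for any node order, if the initial
incumbent is optimal.
\end{enumerate}
\end{corollary}

\begin{proof}
Calls at points of $\F$ do not change the state of the rule. The proper calls
are at points of $\B^*$ in case (i) and of $\B(f^*)$ in case (ii). Apply
Theorem~\ref{thm:rule}.
\end{proof}

The proofs in Section~\ref{sec:selection} do not use the form of $\Sset$ or of
the sets $\C(\omega)$. They apply to any finite family of sets indexed by
bounded integer vectors, given a bound on the number of signatures. This lets
the method compete with classes of cuts beyond those in
Definition~\ref{def:proof}.

\begin{corollary}\label{cor:circuits}
Let $r_2=n_2$, and let $s$ be at least the number of binary digits in $v(z)$.
There is a version of the method, whose MILPs have size polynomial in $s$, the
input size and the iteration count, with the following property. If $N$ Boolean
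circuits with $s$ gates each together compute, from $v(z)$, an improving
solution for every $z\in\B(\theta)$, then
$\E T(\theta)=O(n\log(2U)\,s\log s)\cdot N$.
\end{corollary}

\begin{proof}
Let $\Omega$ consist of the binary encodings of such circuits, so that
$\ell=O(s\log s)$. Let $\C(\omega)$ be the set of points of $\Sset$ for which
circuit $\omega$ outputs an improving solution. These sets miss $\F$, the
constant circuits make the family complete, and $K=O(n\log(2U))$. For
$z\in\Sset$, whether $z\in\C(\omega)$ is decided by a polynomial-size circuit
in the digits of $v(z)$ and $\omega$. Writing its gates as linear inequalities
makes both \eqref{eq:rel} and \eqref{eq:sel} into MILPs. The proof of
Theorem~\ref{thm:main}(i) now applies.
\end{proof}

\section{Comparing Rules and Classes Analytically}\label{sec:compare}

A \emph{second-level rule} returns an improving solution or direction for the
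point at which it is called. It may be randomized and may use unlimited
computation. It sees the second-level data, the variable bounds and the history
of its calls, but not the first-level objective or the other first-level
constraints. Our rule with $\Omega\subseteq\Osd$ is of this kind. A
second-level rule is \emph{memoryless} if its answer, given these data, depends
only on the current point and on fresh random numbers. Solving the follower's
problem is a memoryless rule. So are the subproblems described by \citet{TR25}
for finding a large bilevel-free set, when used with the original variable
bounds.

In Sections~\ref{sec:memoryless} and~\ref{sec:tight}, the rule under study
replaces ours in the method of Section~\ref{sec:method}, and so is called only
at integer points. In both constructions, all variables are binary and the
follower maximizes a variable $y_0$. The only second-level solution with
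$y_0=0$ is $y=0$. Improving solutions and improving directions therefore
coincide and cover the same points of $\Sset$.

\subsection{Memoryless Rules}\label{sec:memoryless}

\begin{theorem}\label{thm:memoryless}
For every integer $\nu\ge2$ and every memoryless rule, there is a binary
instance with $n=O(\nu\log\nu)$ variables in which one improving solution
covers $\Sset\setminus\F$, but the rule needs at least $2^{\nu-1}$ iterations
in expectation. On this instance, our rule with $\Osd$ needs $O(n^2)$
iterations in expectation.
\end{theorem}

\begin{proof}
Let $s=\lceil\log_2(4\nu)\rceil$. Take $\nu$ groups of $s$ blocks each. Every
block $b$ has three items $e\in\Z/3\Z$, with variables $x_{be}$ and $y_{be}$.
The follower maximizes $y_0$ subject to
\[
\sum_ey_{be}=y_0\quad\text{for all }b,\qquad
x_{be}+y_{be}\le1\quad\text{for all }b,e.
\]
The leader minimizes $y_0$. For each block, choose an item $\alpha_b$ and a
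sign $\varepsilon_b\in\{\pm1\}$, all uniformly and independently. The
first-level constraints are
\[
x_{b,\alpha_b}=0,\qquad
x_{b,\alpha_b+\varepsilon_b}+x_{b,\alpha_b-\varepsilon_b}=1,\qquad
x_{b,\alpha_b+\varepsilon_b}=x_{b',\alpha_{b'}+\varepsilon_{b'}},
\]
for all $b$ and all $b'$ in the group of $b$. Their binary solutions are the
vectors $x(u)$, $u\in\{\pm1\}^\nu$, where $x(u)$ interdicts item
$\alpha_b+\varepsilon_bu_i$ in each block $b$ of group $i$. Choosing item
$\alpha_b$ in every block is always feasible for the follower. Hence $f^*=1$,
the set $\Sset\setminus\F$ consists of the $2^\nu$ points $(x(u),0)$, and one
solution covers it. The last statement of the theorem follows from
Theorem~\ref{thm:main}(iii).

The method calls the rule at most once at each point. We may therefore draw in
advance, independently of $(\alpha,\varepsilon)$, the rule's answer $\hat y(x)$
at $(x,0)$ for every $x$ that interdicts exactly one item per block.

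Fix $u\ne u'$ at Hamming distance $\delta$. Since $\alpha$ is uniform, $x(u)$
is independent of $\varepsilon$. So the signs remain independent and uniform
given $x(u)$ and $\hat y(x(u))$. Consider a block $b$ in a group $i$ with
$u_i\neq u_i'$. The item interdicted by $x(u')$ differs from the one
interdicted by $x(u)$ by $-2\varepsilon_bu_i$. It is thus uniform over the two
remaining items, one of which is used by $\hat y(x(u))$. There are $s\delta$
such blocks, so $\hat y(x(u))$ covers $(x(u'),0)$ with probability
$2^{-s\delta}$.

The probability that $(x(u'),0)$ is covered by the answer at some other point
of $\Sset\setminus\F$ is therefore at most
\[
\sum_{\delta=1}^{\nu}\binom{\nu}{\delta}2^{-s\delta}
=(1+2^{-s})^\nu-1\le e^{1/4}-1<\tfrac12.
\]
The method cannot stop until all $2^\nu$ points are covered, and each point not
covered in this way needs its own call. The expected number of calls is thus at
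least $2^{\nu-1}$, and the same holds for some fixed $(\alpha,\varepsilon)$.
\end{proof}

\subsection{Optimality of the Factor}\label{sec:tight}

The product $K\ell$ in Theorem~\ref{thm:main} cannot be avoided by any
second-level rule, up to a factor $O(\log\ell)$. We adapt the construction that
\citet{AAABN09} use against deterministic online algorithms. It works here
against randomized rules because a rule never sees points that are already
covered. For randomized lower bounds in the usual online model, see
\citet{DN26}.

\begin{theorem}\label{thm:tight}
For every integer $\nu\ge2$ and every second-level rule, there is a binary
instance on which the rule needs at least $\nu^2/4$ iterations in expectation,
although one improving solution covers $\Sset\setminus\F$. The instance has a
complete family $\Omega$, containing all improving solutions, for which one can
take $\ell=O(\nu\log\nu)$ and $K=O(\nu)$. The family and these parameters
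depend only on $\nu$.
\end{theorem}

\begin{proof}
Take $\nu$ groups of $2\nu^3$ blocks each, and items $e\in\{1,\dots,\nu\}$. The
leader has variables $\xi_b$ and $x_e$. The follower maximizes $y_0$ subject to
\[
\sum_{b,e}y_{be}\le\nu y_0,\qquad
\xi_b+y_0-1\le\sum_ey_{be}\le1\ \ \text{for all }b,\qquad
y_{be}+\xi_b+x_e\le2\ \ \text{for all }b,e.
\]
For each group $j$, choose a block $b_j$ in that group and an item $e_j$, all
uniformly and independently. The first-level constraints are
\[
\sum_b\xi_b=1,\qquad \sum_j\xi_{b_j}=1,\qquad
\xi_{b_j}+x_{e_j}\le1\ \ \text{for all }j,
\]
and the leader minimizes $\nu\sum_jj\,\xi_{b_j}+\sum_ex_e+2\nu^2y_0$.

The solution with $y_0=1$ that uses item $e_j$ in block $b_j$ for every $j$ is
always feasible for the follower. So $\Sset\setminus\F$ consists of the points
with $y=0$, and this solution covers all of them. Write such a point as
$(j,I)$, where $\xi_{b_j}=1$ and $I=\{e\mid x_e=1\}$ does not contain $e_j$.
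Its value $\nu j+|I|$ is below that of every point in a later group and of
every point of $\F$. An improving solution for any point covers $(j,I)$ exactly
when it uses an item outside $I$ in block $b_j$.

Let $\Omega$ consist of the solutions with $y_0=1$ that use at most $\nu$ items
in total and at most one per block. Then $|\Omega|\le(1+2\nu^5)^\nu$, and there
are at most $1+\nu2^\nu$ signatures. This gives the stated values of $\ell$ and
$K$.

Let $I_j$ be the set of items that the current pool uses in block $b_j$. If
$e_j\in I_j$, then all points of group $j$ are covered. Otherwise, $(j,I_j)$ is
the unique cheapest uncovered point of that group. The method therefore treats
the groups in order. In phase $j$, each call adds exactly one new item to
$I_j$, until $e_j\in I_j$. In total there are at most $\nu^2$ proper calls, and
their answers use at most $\nu^3$ blocks.

The history before phase $j$ is independent of $(b_j,e_j)$. Hence
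$I_j=\emptyset$ at the start of the phase with probability at least $1/2$.
Condition on this event, on the history, on $b_j$, and on the rule's random
numbers. The item $e_j$ is still uniform. During the phase, the rule learns
only that its earlier answers missed $e_j$, so it tries the items in a fixed
order. The expected length of the phase is then $(\nu+1)/2$. Summing over $j$
gives at least $\nu(\nu+1)/4$ expected calls, and the same holds for some fixed
choice of the pairs $(b_j,e_j)$.
\end{proof}

\subsection{Strength of the Classes}

\citet{TR25} argue informally that a direction should usually remove more
points than a solution. Measured by the cost of proofs, neither dominates the
other, and affine responses are exponentially stronger than all the standard
classes combined.

\begin{theorem}\label{thm:classes}
Let $x\in\{0,1\}^\nu$ and $y\in\{0,1\}^{1+\nu}$. Suppose that the leader
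minimizes $y_0$ and the follower maximizes $y_0$ subject to
\[
y_0-1\le y_i-x_i\le1-y_0,\qquad i=1,\dots,\nu.
\]
In each of the following cases, $f^*=1$.
\begin{enumerate}
\item[(i)] With first-level constraints $y_i=x_i$ for $i=1,\dots,\nu$, one
direction covers $\B(1)$, but a cover by solutions has at least $2^\nu$
members.
\item[(ii)] With the first-level constraint $x=0$, one solution covers $\B(1)$,
but a cover by directions has at least $2^\nu$ members.
\item[(iii)] With no first-level constraints, every branch-and-cut proof of the
bound $1$ has cost at least $2^\nu$, while our method with $\Oaff$ terminates
after an expected number of iterations polynomial in $\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
The follower's unique optimal solution is $(1,x)$. So $f^*=1$, and $\B^*=\B(1)$
is the set of points of $\Sset$ with $y_0=0$. Such a point has exactly one
improving solution, $(1,x)$, and exactly one improving direction,
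$(1,x_1-y_1,\dots,x_\nu-y_\nu)$. This proves (i) and (ii).

In (iii), $\B(1)$ has $4^\nu$ points, and each solution or direction covers at
most $2^\nu$ of them. Operation (c) is unavailable, since this is not an
interdiction problem. Proposition~\ref{prop:cover} gives the lower bound. On
the other hand, the single affine response with $Wv(z)=(1,x)$ and $\beta=b^2$
covers $\B^*$, and Theorem~\ref{thm:main}(iii) applies.
\end{proof}

\paragraph{Discussion.}
By (i) and (ii), committing in advance to either solutions or directions can
cost an exponential factor. Our rule makes no such commitment, since
Theorem~\ref{thm:main} compares it with the best mixture for the instance at
hand.

\section{Conclusions}

Up to a polynomial factor, the number of MILP solves that our method needs to
prove a bound for an MIBLP is at most a fractional cover number. That number
does not depend on branching, and up to a factor of two it is a lower bound on
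the cost of every branch-and-cut proof built from the standard classes. The
guarantee requires memory. Making each bilevel-free set as large as possible
from the current integer point alone cannot achieve it.

The comparison has limits. It does not include cuts that aggregate many
second-level solutions at once, such as the network-based cuts of
\citet{VLH26}, except where Corollary~\ref{cor:circuits} applies. It also
counts all MILP solves equally. Our selection subproblem is larger than the
customary ones and contains a congruence with large coefficients, and we have
not tested it computationally. It remains open whether random priorities that
are easier for MILP solvers to handle can give the same guarantee.

\begin{thebibliography}{99}
\small

\bibitem[Alon et~al.(2009)]{AAABN09}
N.~Alon, B.~Awerbuch, Y.~Azar, N.~Buchbinder, and J.~Naor.
The online set cover problem. \emph{SIAM J. Comput.}, 39:361--370, 2009.

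\bibitem[Battista and Ralphs(2025)]{BR25}
F.~Battista and T.~K. Ralphs. Improving directions in mixed integer bilevel
linear optimization. arXiv:2511.03566, 2025.

\bibitem[Ben-Tal et~al.(2004)]{BGGN04}
A.~Ben-Tal, A.~Goryashko, E.~Guslitzer, and A.~Nemirovski. Adjustable robust
solutions of uncertain linear programs. \emph{Math. Program.}, 99:351--376,
2004.

\bibitem[Broder et~al.(2000)]{BCFM00}
A.~Z. Broder, M.~Charikar, A.~M. Frieze, and M.~Mitzenmacher. Min-wise
independent permutations. \emph{J. Comput. Syst. Sci.}, 60:630--659, 2000.

\bibitem[Bshouty et~al.(1996)]{BCGKT96}
N.~H. Bshouty, R.~Cleve, R.~Gavald\`a, S.~Kannan, and C.~Tamon. Oracles and
queries that are sufficient for exact learning. \emph{J. Comput. Syst. Sci.},
52:421--433, 1996.

\bibitem[Chandrasekaran et~al.(2011)]{CKMV11}
K.~Chandrasekaran, R.~Karp, E.~Moreno-Centeno, and S.~Vempala. Algorithms for
implicit hitting set problems. In \emph{Proc. SODA}, 2011. arXiv:1102.1472.

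\bibitem[Clarkson(1995)]{C95}
K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when
the dimension is small. \emph{J. ACM}, 42:488--499, 1995.

\bibitem[DeNegre and Ralphs(2009)]{DR09}
S.~T. DeNegre and T.~K. Ralphs. A branch-and-cut algorithm for integer bilevel
linear programs. In \emph{Operations Research and Cyber-Infrastructure}, pages
65--78. Springer, 2009.

\bibitem[Doron-Arad and Naor(2026)]{DN26}
I.~Doron-Arad and J.~Naor. A tight $\widetilde\Omega(\sqrt m)$
information-theoretic lower bound for randomized online set cover.
arXiv:2609.12183, 2026.

\bibitem[Fischetti et~al.(2017)]{FLMS17}
M.~Fischetti, I.~Ljubi\'c, M.~Monaci, and M.~Sinnl. A new general-purpose
algorithm for mixed-integer bilevel linear programs. \emph{Oper. Res.},
65:1615--1637, 2017.

\bibitem[Fischetti et~al.(2018)]{FLMS18}
M.~Fischetti, I.~Ljubi\'c, M.~Monaci, and M.~Sinnl. On the use of intersection
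cuts for bilevel optimization. \emph{Math. Program.}, 172:77--103, 2018.

\bibitem[Jeroslow(1985)]{J85}
R.~G. Jeroslow. The polynomial hierarchy and a simple model for competitive
analysis. \emph{Math. Program.}, 32:146--164, 1985.

\bibitem[Jerrum et~al.(1986)]{JVV86}
M.~R. Jerrum, L.~G. Valiant, and V.~V. Vazirani. Random generation of
combinatorial structures from a uniform distribution. \emph{Theoret. Comput.
Sci.}, 43:169--188, 1986.

\bibitem[Juba and Meel(2025)]{JM25}
B.~Juba and K.~S. Meel. The limitations and power of NP-oracle-based functional
synthesis techniques. arXiv:2512.20572, 2025.

\bibitem[Lozano and Smith(2017)]{LS17}
L.~Lozano and J.~C. Smith. A value-function-based exact approach for the
bilevel mixed-integer programming problem. \emph{Oper. Res.}, 65:768--786,
2017.

\bibitem[Moore and Bard(1990)]{MB90}
J.~T. Moore and J.~F. Bard. The mixed integer linear bilevel programming
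problem. \emph{Oper. Res.}, 38:911--921, 1990.

\bibitem[Tahernejad and Ralphs(2025)]{TR25}
S.~Tahernejad and T.~K. Ralphs. Valid inequalities for mixed integer bilevel
linear optimization problems. arXiv:2510.02998, 2025.

\bibitem[Tahernejad et~al.(2020)]{TRD20}
S.~Tahernejad, T.~K. Ralphs, and S.~T. DeNegre. A branch-and-cut algorithm for
mixed integer bilevel linear optimization problems and its implementation.
\emph{Math. Program. Comput.}, 12:529--568, 2020.

\bibitem[V\'asquez et~al.(2026)]{VLH26}
S.~V\'asquez, L.~Lozano, and W.-J. van Hoeve. Network flow-based cuts for
binary bilevel programs. arXiv:2610.39261, 2026.

\bibitem[Wang and Xu(2017)]{WX17}
L.~Wang and P.~Xu. The watermelon algorithm for the bilevel integer linear
programming problem. \emph{SIAM J. Optim.}, 27:1403--1430, 2017.

\bibitem[Xu and Wang(2014)]{XW14}
P.~Xu and L.~Wang. An exact algorithm for the bilevel mixed integer linear
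programming problem under three simplifying assumptions. \emph{Comput. Oper.
Res.}, 41:309--318, 2014.

\bibitem[Zeng and An(2014)]{ZA14}
B.~Zeng and Y.~An. Solving bilevel mixed integer program by reformulations and
decomposition. \emph{Optimization Online}, 2014.

\end{thebibliography}
\end{document}
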